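# Minimax bounds for estimating causal effects from sparse networks with hidden confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects in observational networks are confounded by hidden traits that drive both ties and behavior. The usual remedy estimates each unit's trait from the graph, which cannot be done consistently when degrees are bounded. We show that this step is unnecessary. From one latent-trait network of size $n$, with expected degrees at most $d$ and homophily of any strength $\mu>0$, the spillover effect can be estimated at rate $n^{-1/2}$ under nonparametric neighborhood interference. For $R$ networks with different unknown mechanisms, the minimax rate is $n^{-1/2}R^{-\gamma\pm\varepsilon}$ for every $\varepsilon>0$, where
$$\gamma=\min\Big\{\frac12,\ \frac2\pi\arctan\big((\mu^2/d)^{1/4}\big)\Big\}.$$
Pooling therefore attains the parametric rate above the Kesten–Stigum threshold $\mu^2=d$ and fails to attain it below. We also obtain root-$n$ estimates of main, spillover and total effects in block models, and consistent spillover estimates for every injective link kernel.

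## 1 Introduction

Observational network data are used to measure how a treatment affects its recipient and the recipient's contacts. Cai et al. [1] bound the error of such estimates when all confounders are observed and the propensity score is imperfect. Two features of real networks lie outside that analysis. The first is *latent homophily*: people form ties on the basis of unrecorded traits that also affect their treatments and outcomes. Shalizi and Thomas [2] showed that homophily and social influence cannot be separated without further assumptions. The second is *sparsity*: a person's number of contacts does not grow with the population.

The main response to latent homophily is to estimate the traits from the graph and adjust for the estimates [3–8]. Its guarantees need these estimates to become accurate, and sparsity prevents that. In the symmetric two-block model below the Kesten–Stigum threshold, no function of the graph predicts the traits better than chance [9]. It is therefore unclear whether a sparse network can remove its own confounding, and at what statistical cost.

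We answer both questions for latent-trait networks. A unit's hidden propensity score cannot be estimated accurately, but it can be estimated almost without bias. The expected number of treated units $k$ steps away is the $k$-th power of a self-adjoint operator applied to the propensity score. A suitable polynomial extrapolates these counts back to $k=0$. Its size on an interval controls the bias, and its size on a complex disk controls the variance. We prove that this trade-off limits every estimator.

Our contributions are as follows. *First*, we estimate the spillover effect at rate $n^{-1/2}$ from one bounded-degree network with hidden confounders. *Second*, we determine the exact minimax exponent for pooling networks. *Third*, we estimate main, spillover and total effects at rate $n^{-1/2}$ in block models. *Finally*, we prove consistency for link kernels of infinite rank.

## 2 Related Work

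**Causal inference on network data.** Propensity-score and representation methods [1, 10, 11] assume that observed features and the observed graph account for all confounding. The recent minimax theory for interference [12, 13] concerns randomized experiments.

**Hidden confounders on networks.** The guarantees in [3–6] rely on networks dense enough to recover latent positions or link functions. Those in [7] assume that embedding-based estimates converge. Other approaches let homophily strengthen with the sample size [14], or restrict the generative model of the confounders [15].

The work closest to ours is that of Egami and Tchetgen Tchetgen [16], who use variables of other units as negative controls. They assume relevance conditions and a confounding bridge. We construct the analogue of a bridge from the link model, uniformly over instances in which the treatments reveal arbitrarily little about the traits. Jochmans [17] builds instruments for linear models from networks with the focal unit removed, a device we also use. To our knowledge, neither a root-$n$ rate nor a minimax rate was known in the setting below.

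**Techniques.** Self-avoiding path counts and the second-moment method come from community detection [9, 18, 19]. Identifying block models from small subgraphs goes back at least to [20]. Polynomial approximation from spectral moments is used in [21], and projection onto moments of atomic measures in [22]. Our lower bound follows the approach through duality and complex analysis in [23].

## 3 Problem Setup

### 3.1 Causal Graph in Network Data

Consider a training program. A worker's unrecorded background $U_i$ affects whom she knows, whether she enrolls ($t_i$), and her earnings ($y_i$). Her earnings may also depend on the enrollment and backgrounds of her contacts. Writing $A_{ij}$ for a tie, the arrows are
$$U_i\to A_{ij}\leftarrow U_j,\qquad U_i\to t_i,\qquad (U_i,t_i,U_j,t_j,A_{ij})\to y_i .$$
An association between $t_j$ and $y_i$ may thus be causal, or may pass through $U_i$ or $U_j$.

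### 3.2 Notations

Traits lie in an arbitrary standard probability space $(\mathcal U,\pi)$. The units form a Poisson process with intensity $n\pi$, so $n$ is the expected network size. Given the traits, units $i$ and $j$ are joined independently with probability $W(U_i,U_j)/n$, where $W$ is symmetric. Define
$$(Mg)(u)=\int W(u,v)g(v)\,\pi(dv).$$
Let $\mathcal N_i$ be the set of neighbors of $i$, and let $\mathcal N[i]=\mathcal N_i\cup\{i\}$. Let $z_i$ be the treated fraction of $\mathcal N_i$, with $z_i=0$ for isolated units.

We observe the graph, treatments and outcomes of $R\ge1$ independent networks. Each has its own unknown trait space, kernel, treatment mechanism and outcome mechanism. The case $R=1$ is a single network.

### 3.3 Target Estimands and Assumptions

Fix $d\ge1$, $K\ge2d$ and $0<\mu\le d$.

**Assumption 1 (Neighborhood interference).** $y_i=Y\big(U_i,t_i,\{(U_j,t_j)\}_{j\in\mathcal N_i},\xi_i\big)\in[0,1]$, where $Y$ is any measurable function and the $\xi_i$ are i.i.d. noises independent of everything else.

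**Assumption 2 (Selection on the hidden trait).** Given the traits and the graph, the $t_i$ are independent Bernoulli variables with means $e(U_i)$.

**Assumption 3 (Sparsity).** $0\le W\le K$ and $M1\le d$.

**Assumption 4 (Homophily of strength $\mu$).** The nonzero eigenvalues of $M$ lie in $J=[\mu,d]$, and $e$ lies in the range of $M$.

By Assumption 3, $M$ is self-adjoint on $L^2(\pi)$, its norm is at most $d$, and its squared Hilbert–Schmidt norm is at most $Kd$. Under Assumption 4 its rank is therefore at most $r=\lfloor Kd/\mu^2\rfloor$. The range condition says that whatever drives treatment also affects ties. It holds for every $e$ in a block model with a nonsingular block matrix.

Let $\Delta_{ij}$ be the change in $y_i$ when $t_j$ is switched from 0 to 1. Our first estimand is the *spillover effect*
$$\Psi=\frac1n\,\mathbb E\sum_i\sum_{j\in\mathcal N_i}e(U_j)\{1-e(U_j)\}\Delta_{ij}
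=\frac1n\,\mathbb E\sum_i\sum_{j\in\mathcal N_i}y_i\{t_j-e(U_j)\}.\tag{1}$$
The second equality follows from Assumption 2. This is the average indirect effect [24] of a small common increase in the log-odds of treatment [25].

For $R$ networks the target is the average $\bar\Psi$ of their spillover effects. The minimax risk is
$$\mathcal R(n,R)=\inf_{\hat\Psi}\sup\mathbb E|\hat\Psi-\bar\Psi|,$$
where the supremum is over all collections of networks satisfying Assumptions 1–4. Section 4.4 treats contrasts between given treatment pairs $(t,z)$, as in [1].

## 4 Method

Section 4.1 replaces the hidden propensity score by path counts. Section 4.2 gives the error bound, and Section 4.3 shows that its exponent is optimal. Section 4.4 covers other effects and kernels, and Section 4.5 assembles the estimator.

### 4.1 Revisiting Propensity Adjustment

Formula (1) cannot be used directly because $e(U_j)$ is hidden.

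**Definition 1 (Path statistics).** For $j\in\mathcal N_i$, let $Z_k(i,j)$ be the sum of $t_{v_k}$ over all self-avoiding paths $j=v_0,v_1,\dots,v_k$ with $v_1,\dots,v_k\notin\mathcal N[i]$. In particular $Z_0(i,j)=t_j$. For a real polynomial $f(x)=\sum_kf_kx^k$, put
$$S(f)=\frac1n\sum_i\sum_{j\in\mathcal N_i}y_i\sum_kf_kZ_k(i,j).$$

Fix $\delta\in(0,1]$, with $\delta\le\mu/2$ whenever Assumption 4 is used. For a compact set $E\subset\mathbb C$, let $\|f\|_E$ be the maximum of $|f|$ on the closed $\delta$-neighborhood of $E$. Constants in the two lemmas depend only on $d,K,\mu,\delta$. Put $M_ug=M\big[(1-W(u,\cdot)/n)g\big]$.

**Lemma 1.** Under Assumptions 1–3 there is a function $0\le h\le W$ such that, for every $f$,
$$\mathbb ES(f)=f(0)\Psi+\iint h(u,v)\,(f(M_u)e)(v)\,\pi(du)\pi(dv).\tag{2}$$
If Assumption 4 also holds and $n\ge C$, there is a signed measure $m$ with at most $r$ atoms, all in $J$, such that, for every $f$,
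$$|\mathbb ES(f)-f(0)\Psi-m(f)|\le C\|f\|_J/n .\tag{3}$$

A polynomial with $f(0)=1$ that is small on $J$ thus removes most of the confounding.

### 4.2 Error Bound with Path Statistics

Such polynomials can have large coefficients, and path counts grow exponentially. The next lemma captures the cancellation between paths of different lengths.

**Lemma 2.** Let Assumptions 1–3 hold. Let $E=\{|\zeta|\le d\}$, or, under Assumption 4, let $E=\{|\zeta|\le\sqrt d\}\cup J$. If $n\ge C(1+\deg f)$, then
$$\operatorname{Var}S(f)\le C\|f\|_E^2/n .$$

Let $\gamma$ be the exponent defined in the abstract.

**Theorem 1.** For every $\varepsilon>0$ there is $C=C(d,K,\mu,\varepsilon)$ such that, for all $R\ge1$ and $n\ge C\log(2R)$,
$$\mathcal R(n,R)\le C\,n^{-1/2}R^{-\gamma+\varepsilon}.$$
If $\mu^2>d$, then $\mathcal R(n,R)\le C(nR)^{-1/2}$. The estimator of Section 4.5 attains these bounds.

For one network, the error is $O(n^{-1/2})$ for every $\mu>0$.

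### 4.3 Another Perspective: No Estimator Does Better

Averaging the single-network estimates need not gain a factor $\sqrt R$. Each may have a bias of order $n^{-1/2}$, and biases do not cancel. Below the threshold, part of this loss is unavoidable.

**Theorem 2.** For every $\varepsilon>0$ there are $c,C>0$, depending only on $d,K,\mu,\varepsilon$, such that, for all $R\ge1$ and $n\ge C\log(2R)$,
$$\mathcal R(n,R)\ge c\,n^{-1/2}\max\{R^{-\gamma-\varepsilon},R^{-1/2}\}.$$

The two bounds have the same exponent for a geometric reason. When $\mu^2<d$, the number $1-2\gamma$ is the harmonic measure of the slit $[\mu,\sqrt d]$ in the disk of radius $\sqrt d$, seen from the origin.

### 4.4 Other Effects and Other Kernels

Let $x_i=x(U_i)$ be an observed feature. Suppose that $y_i$ depends on the neighbors only through $z_i$ and $|\mathcal N_i|$, so that the potential outcomes can be written $y_i(t,z)$. For a feature value $x$, a degree $D\ge1$ and $z\in\{0,1/D,\dots,1\}$, define
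$$\Theta(t,z)=\frac1n\,\mathbb E\sum_i\mathbf 1\{x_i=x,\ |\mathcal N_i|=D\}\,y_i(t,z).$$
Differences of these quantities, divided by the observable share of such units, are the conditional main, spillover and total effects.

**Theorem 3.** Consider one network satisfying Assumptions 1–3 and the restriction on $y_i$ above. Suppose there are at most $Q$ traits, every eigenvalue of the matrix $M$ has modulus at least $\mu$, and $\eta\le e\le1-\eta$ for some $\eta>0$. Then there is an estimator with
$$\mathbb E|\hat\Theta(t,z)-\Theta(t,z)|\le Cn^{-1/2},\qquad C=C(Q,D,d,K,\mu,\eta).$$

No separation between the traits' degrees or propensities is required. For consistency alone, finite rank is also unnecessary.

**Theorem 4.** Fix $(\pi,W,e,Y)$ satisfying Assumptions 1–3, with $e\perp\ker M$. Let $f_n(x)=(1-x^2/d^2)^{\lfloor(\log n)/10\rfloor}$. Then $S(f_n)\to\Psi$ in mean square as $n\to\infty$.

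When $M$ is injective, as for Gaussian latent-distance kernels, this covers every propensity function.

### 4.5 Estimator Structure

**Path module.** In each network compute $S(x^k)$ for $1\le k\le2r$. Also compute $S(f)$ for the polynomial of Appendix C, which has $f(0)=1$ and degree $O(\log 2R)$. For $R=1$ one can take $f=1$.

**Spectral module.** In each network choose a signed measure $\hat m$ with at most $r$ atoms in $J$ that minimizes $\max_{1\le k\le2r}|\hat m(x^k)-S(x^k)|$ to within $1/n$. Choosing from a countable dense family makes $\hat m$ measurable.

**Estimation module.** Average $S(f)-\hat m(f)$ over the networks.

## 5 Examples

These examples are analytic; we report no simulations.

**Two communities.** If the eigenvalues are known to be $d$ and $\mu$, take $f(x)=(1-x/d)(1-x/\mu)$. This replaces $e(U_j)$ in (1) by
$$(1/d+1/\mu)\,Z_1(i,j)-Z_2(i,j)/(d\mu).$$
Two-step paths then give root-$n$ error, even when the communities cannot be detected from the graph.

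**The price of pooling.** The exponent increases continuously up to the threshold.

| $\mu^2/d$ | $1/100$ | $1/16$ | $1/4$ | $\ge1$ |
|---|---|---|---|---|
| $\gamma$ | 0.195 | 0.295 | 0.392 | 0.5 |

**Linear spillovers.** Suppose $y_i=\tau z_i+g_i$, where $g_i$ does not depend on the neighbors' treatments. The exposure $z_i$ is itself an admissible outcome, and $\tau=\Psi[y]/\Psi[z]$. Thus $\tau$ is estimable at the rate of Theorem 1 when $\Psi[z]$ is bounded away from zero.

**The range condition cannot simply be dropped.** The models $P_0$ and $P_*$ of Appendix D, taken with $\sigma=1/2$, have the same data law and different spillover effects. The first violates only the range condition.

## 6 Conclusion

Hidden confounding in a sparse network can be removed without recovering the hidden traits. One network gives the parametric rate, and the gain from pooling has an exact exponent with a transition at the Kesten–Stigum threshold. The results require conditionally independent ties and treatments selected on a unit's own trait. They do not cover peer effects in selection, and the constants may be large.

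## Appendix A. Proof of Lemma 1

We use the Mecke formula [26, Chapter 4]. It states that an expected sum over $k$-tuples of distinct Poisson points is the integral, against the $k$-fold intensity, of the expectation with those points added to the process.

Add two adjacent units $i,j$ with traits $u,v$, and let $h(u,v)$ be $W(u,v)$ times the resulting mean of $y_i$. The other units split into two independent Poisson processes: the neighbors of $i$, and the non-neighbors. The latter have intensity $n(1-W(u,\cdot)/n)\pi$.

For $k\ge1$, $Z_k(i,j)$ involves only the non-neighbors and their edges to each other and to $j$. Given $u,v$ it is therefore independent of $y_i$, and its mean is $(M_u^ke)(v)$. For $k=0$ use (1). This proves (2).

Under Assumption 4, define $m(f)=\iint h(u,v)(f(M)e)(v)\,\pi(du)\pi(dv)$. Expanding $e$ in eigenfunctions shows that $m$ has the stated form. The range of $M$ contains $e$ and is invariant under both $M$ and $M_u$. On it, $M$ has spectrum in $J$, and $\|M_u-M\|\le dK/n\le\delta/2$. Hence the two resolvents differ by at most $2dK/(n\delta^2)$ on the boundary of the $\delta$-neighborhood of $J$. Cauchy's formula gives $\|f(M_u)e-f(M)e\|_2\le C\|f\|_J/n$, and (3) follows because $h\le K$. ∎

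## Appendix B. Proof of Lemma 2

Write $\|f\|=\|f\|_E$ and $L=\max(1,\deg f)$. Let $\Gamma$ be the boundary of the $\delta$-neighborhood of $E$.

**Step 1: resolvents.** Since $\|M_u-M\|\le\delta/2$, the operator $G_u=(I-M_u/\zeta)^{-1}$ is analytic on and outside $\Gamma$. On $\Gamma$ its $L^2$ norm is at most $C$. From $G_u=I+M_uG_u/\zeta$ and $|M_ug|\le K\|g\|_2$ we get
$$\sup|G_ug|\le C\sup|g|\qquad(\zeta\in\Gamma).\tag{4}$$

**Step 2: separating outcomes from paths.** Choose $\theta\in(0,1)$ so small that $b=\{(1-\theta)(\sqrt d+\delta)\}^{-1}$ satisfies
$$\rho:=(1-\theta)\,d\,b^2<1 .$$
Color each unit red with probability $\theta$ and blue otherwise, independently. Multiply each length-$k$ path term of $S(f)$ by
$$\theta^{-|\mathcal N[i]|}(1-\theta)^{-k}\,\mathbf 1\{\mathcal N[i]\text{ is red and }v_1,\dots,v_k\text{ are blue}\},$$
and call the result $\tilde S$. The multiplier has mean one given the uncolored network, so $\operatorname{Var}S(f)\le\operatorname{Var}\tilde S$.

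Condition on the red subnetwork, including its traits, treatments and noises. Mark each blue unit by $x=$ (trait, treatment, set of red neighbors). The marks form a Poisson process whose intensity $\nu$ has mass at most $n$. We apply functions of traits to marks in the obvious way. Blue edges are independent with probabilities $P(x,x')=W(x,x')/n$.

Let $B_i$ be the set of marks adjacent to the red unit $i$. Then
$$\int P(x,x')\,\nu(dx')\le(1-\theta)d,\qquad \nu(B_i)\le d,\qquad \nu(B_i\cap B_{i'})\le dK/n\quad(i\ne i').\tag{5}$$
We can write
$$n\tilde S=\sum_{(i,j)}a_iV_iH_{ij},$$
where the sum is over ordered adjacent red pairs and:

- $a_i=\theta^{-|\mathcal N[i]|}y_i$, computed within the red subnetwork;
- $V_i$ is the indicator that no blue mark lies in $B_i$;
- $H_{ij}=\sum_kf_k(1-\theta)^{-k}\sum t_{v_k}$, where the inner sum is over self-avoiding paths from $j$ through $k$ blue units outside $B_i$.

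**Step 3: an orthogonal expansion.** A *segment* is a sequence of marks $\sigma=(x_0,\dots,x_\ell)$ with length $|\sigma|=\ell\ge0$, start $\sigma^-=x_0$ and end $\sigma^+=x_\ell$. Give segments the measure
$$\Lambda(d\sigma)=\prod_{l=0}^{\ell}\nu(dx_l)\prod_{l=1}^{\ell}P(x_{l-1},x_l)\{1-P(x_{l-1},x_l)\}.$$

For a function $g$ of $q$ segments, define $I_q(g)$ as follows. Sum $g$ over ordered $q$-tuples of disjoint segments made of distinct blue units, multiplying each term by $A-P$ for every consecutive pair within a segment. For each segment of length zero, replace its sum by that sum minus the integral against $\nu$, as in a multiple Wiener–Itô integral. Then $\mathbb EI_q(g)=0$ for $q\ge1$, and
$$\mathbb E\,I_q(g)I_{q'}(g')=\mathbf 1\{q=q'\}\sum_{\varpi}\int g\cdot(g'\circ\varpi)\,d\Lambda^{q}.\tag{6}$$
Here $\varpi$ permutes the segments and may reverse those of positive length, so there are at most $2^qq!$ terms.

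To see (6), note that the centered edges are conditionally independent with mean zero. Two terms therefore contribute only if they use the same edges. Their positive-length segments then agree up to order and reversal. The Mecke formula integrates these segments against $\Lambda$. The Wiener–Itô isometry [26, Chapter 12] pairs the remaining single points in all possible ways.

**Step 4: the coefficients.** In $H_{ij}$, write each edge between blue units as $(A-P)+P$. For every path unit that meets no centered edge, write its sum as (sum minus integral) plus integral. This gives
$$H_{ij}=\sum_{p=0}^LI_p(\kappa_p),$$
where the $p$ segments are the unintegrated pieces of the path, in order. The kernel $\kappa_p$ vanishes unless its segments avoid $B_i$ and contain at most $L$ units in total.

To compute $\kappa_p$, insert $f_k=(2\pi\mathrm i)^{-1}\oint f(\zeta)\zeta^{-k-1}d\zeta$ on a large circle. Each unintegrated unit contributes $\{(1-\theta)\zeta\}^{-1}$. A run of $l$ integrated units contributes $(M_{U_i}/\zeta)^l$, and these sum over $l\ge0$ to $G=G_{U_i}$. Moving the contour to $\Gamma$ gives, for $p\ge1$ and segments avoiding $B_i$,
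$$\kappa_p=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{f(\zeta)}{\zeta}\,\alpha(\sigma_1^-)\prod_{l=1}^p\{(1-\theta)\zeta\}^{-|\sigma_l|-1}\prod_{l=1}^{p-1}\chi(\sigma_l^+,\sigma_{l+1}^-)\;\omega(\sigma_p^+)\,d\zeta,$$
where
$$\alpha(x)=\mathbf 1_{B_j}(x)+\tfrac1n\big((G-I)W(\cdot,x)\big)(U_j),$$
$$\chi(x,x')=\tfrac1n\big(GW(\cdot,x')\big)(x),\qquad \omega(x)=t(x)+\big((G-I)e\big)(x).$$
The constant $\kappa_0$ is the same contour integral of $f(\zeta)\omega/\zeta$, with $\omega$ evaluated at unit $j$.

Define the reversal-invariant functions
$$\varphi_*(\sigma)=b^{|\sigma|}/n,\qquad\varphi_i(\sigma)=b^{|\sigma|}\{\mathbf 1_{B_i}(\sigma^-)+\mathbf 1_{B_i}(\sigma^+)\}.$$
By (4),
$$|\kappa_0|\le C\|f\|,\qquad|\kappa_p|\le C^p\|f\|\,(\varphi_j+\varphi_*)\otimes\varphi_*^{\otimes(p-1)}.\tag{7}$$
In an $L^2(\Lambda)$ inner product of these functions, integrating one further step of a segment costs at most $\rho<1$. By (5), for $i\neq i'$,
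$$\langle\varphi_i,\varphi_i\rangle\le C,\qquad\langle\varphi_*,\varphi_*\rangle,\ \langle\varphi_*,\varphi_i\rangle,\ \langle\varphi_i,\varphi_{i'}\rangle\le C/n .\tag{8}$$
In the last bound, a segment of positive length from $B_i$ to $B_{i'}$ gains its factor $1/n$ from $\int_{B_{i'}}P(x,\cdot)\,d\nu\le dK/n$.

**Step 5: conditional covariances.** The Wiener–Itô expansion of $V_i$ is
$$V_i=\exp(-\nu(B_i))\sum_{s\ge0}\frac{(-1)^s}{s!}I_s(\mathbf 1_{B_i}^{\otimes s}),$$
where all segments have length zero. Since $V_i$ and $H_{ij}$ involve disjoint sets of marks,
$$V_iH_{ij}=\exp(-\nu(B_i))\sum_{s\ge0}\sum_{p=0}^L\frac{(-1)^s}{s!}I_{s+p}\big(\mathbf 1_{B_i}^{\otimes s}\otimes\kappa_p\big)\quad\text{in }L^2 .$$

Apply (6) and (7) to $\operatorname{Cov}(V_iH_{ij},V_{i'}H_{i'j'})$, using $\mathbf 1_{B_i}\le\varphi_i$ on single points. Only terms with $q=s+p=s'+p'\ge1$ remain. By symmetry take $p\ge p'$. Since $q!/s!\le2^qp!$, each term is at most
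$$\|f\|^2\,C^{q}\,\frac{p!}{s'!}$$
times a product of $q$ of the bounds in (8). Also $p!\le L^{(p-1)_+}$.

If $\{i,j\}$ and $\{i',j'\}$ are disjoint, all $q$ factors are at most $C/n$. For $n\ge CL$ with $C$ large, the total is then at most
$$\|f\|^2\sum_{q\ge1}(q+1)^2\,\frac Cn\Big(\frac{CL}n\Big)^{q-1}\le \frac{C\|f\|^2}n .$$

In general, at least $(p-1)_+$ factors involve $\varphi_*$ alone on one side, and $q\le s'+p$. The total is at most
$$\|f\|^2\sum_{p,s'}(p+1)\,\frac{C^{p+s'}}{s'!}\Big(\frac Ln\Big)^{(p-1)_+}\le C\|f\|^2 .$$
Hence
$$|\operatorname{Cov}(V_iH_{ij},V_{i'}H_{i'j'}\mid\text{red})|\le C\|f\|^2\big(\mathbf 1\{\text{the pairs meet}\}+1/n\big).\tag{9}$$

**Step 6: averaging over the red subnetwork.** Under the Mecke formula, each red degree is at most a Poisson variable of mean $d$ plus the number of added units. All its exponential moments are therefore bounded. It follows that $\mathbb E\sum a_ia_{i'}$ is $O(n)$ over pairs of edges that meet, and $O(n^2)$ over all pairs. By (9),
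$$\mathbb E\operatorname{Var}(n\tilde S\mid\text{red})\le Cn\|f\|^2 .$$

Finally, $\mathbb E[n\tilde S\mid\text{red}]=\sum_iX_i$, where $X_i=a_i\exp(-\nu(B_i))\sum_j\kappa_0$. The variable $X_i$ depends only on $i$ and its red neighbors. If there are $D_i$ of them, then $|X_i|\le C\|f\|D_i\theta^{-D_i}$.

For two added units, the variables $X_i,X_{i'}$ become independent once their common neighbors and their mutual edge are deleted. These have total intensity $O(1/n)$. By the exponential moments, deleting them changes each mean by $O(\|f\|/n)$ and the product moment by $O(\|f\|^2/n)$. The Mecke formula now gives $\operatorname{Var}\sum_iX_i\le Cn\|f\|^2$. Adding the two variance components proves the lemma. ∎

## Appendix C. Proof of Theorem 1

**Reduction to a polynomial.** Take $E=\{|\zeta|\le\sqrt d\}\cup J$. By Lemmas 1 and 2, $\mathbb E|S(x^k)-m(x^k)|\le Cn^{-1/2}$ for $1\le k\le2r$. The definition of $\hat m$ then gives
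$$\mathbb E\max_{1\le k\le2r}|(\hat m-m)(x^k)|\le Cn^{-1/2}.$$

The measure $\hat m-m$ has at most $2r$ atoms. Interpolate $f(x)/x$ at these atoms in Newton form. By Cauchy's formula on the boundary of the $\delta$-neighborhood of $J$, every divided difference is at most $C\|f\|_J$, however close the atoms are. So on the atoms $f(x)=\sum_{k=1}^{2r}c_kx^k$ with $|c_k|\le C\|f\|_J$. Hence $\mathbb E|(\hat m-m)(f)|\le C\|f\|_Jn^{-1/2}$.

The centered variables $S(f)-\mathbb ES(f)$ are independent across networks. If $f(0)=1$, the two lemmas therefore give
$$\mathbb E|\hat\Psi-\bar\Psi|\le Cn^{-1/2}\big(\|f\|_J+R^{-1/2}\|f\|_E\big).\tag{10}$$

**Below the threshold.** Rescale the variable by $\sqrt d$ and put $a=\mu/\sqrt d<1$. Define
$$\vartheta_a(x)=\arccos\frac{(1-a)(1+x)}{(1+a)(1-x)}.\tag{11}$$
This function is holomorphic on the unit disk slit along $[a,1)$. Its real part lies in $[0,\pi/2]$, equals $\pi/2$ on the circle away from 1, and vanishes on the slit. Its two boundary values on the slit are negatives of each other. Also $\vartheta_a(0)=2\arctan\sqrt a=\pi\gamma$.

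For $\beta>0$, it follows that
$$F(x)=(1-x)\,\frac{\cosh(\beta\vartheta_a(x))}{\cosh(\beta\pi\gamma)}$$
is holomorphic on the whole open disk and continuous on its closure, with $F(0)=1$ and $F(1)=0$. Extend $F$ by zero on $[1,\sqrt d]$. Then $|F|\le2\exp(-\beta\pi\gamma)$ on $[a,\sqrt d]$, and $|F|\le4\exp(\beta\pi(\frac12-\gamma))$ on the disk.

Mergelyan's theorem [27] states that a continuous function on a compact set with connected complement, holomorphic in the interior, is a uniform limit of polynomials. Apply it to $F$, take real parts of the coefficients, adjust the constant term, and undo the rescaling. For small enough $\delta$ we obtain a real polynomial $q$ with
$$q(0)=1,\qquad\|q\|_J\le3\exp(-\beta\pi\gamma),\qquad\|q\|_E\le5\exp\big(\beta\pi(\tfrac12-\gamma)\big).$$

Take $\beta=(\log5)/(\pi\varepsilon)$, $k=\lceil(\log R)/(\beta\pi)\rceil$ and $f=q^k$. Then $\|f\|_J\le CR^{-\gamma+\varepsilon}$ and $\|f\|_E\le CR^{1/2-\gamma+\varepsilon}$. The degree of $f$ is $O(\log 2R)$, so (10) applies and gives the claim. The case $\mu^2=d$ follows by decreasing $\mu$ slightly.

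**Above the threshold.** Now the disk and $J$ are disjoint. Mergelyan's theorem gives a real polynomial $q$ with $q(0)=1$, $|q-1|\le1/10$ near the disk, and $|q|\le1/10$ near $J$. For odd $k$, put
$$f=\sum_{l>k/2}\binom kl q^l(1-q)^{k-l}.$$
Then $f(0)=1$, and near $J$ we have $|f|\le(2\sqrt{0.11})^k\le(2/3)^k$. By symmetry, $|1-f|\le(2/3)^k$ near the disk. Taking $k$ of order $\log(2R)$ in (10) gives $C(nR)^{-1/2}$. ∎

## Appendix D. Proof of Theorem 2

**The parametric bound.** Take $W=d$ and $e=1/2$. Let non-isolated units have Bernoulli outcomes with mean $\frac12+b(z_i-\frac12)$, and let isolated units have outcome 0. Then $\Psi=b(1-\exp(-d))/4$. The Kullback–Leibler divergence from the case $b=0$ is $O(nRb^2)$. Le Cam's two-point bound gives $\mathcal R\ge c(nR)^{-1/2}$.

It remains to treat $\mu^2<d$ with $R$ larger than a constant.

**Three kinds of network.** Choose $\theta>0$ so small that $a=\mu/\{(1-\theta)\sqrt d\}<1$ and $\gamma'=\frac2\pi\arctan\sqrt a\le\gamma+\varepsilon$. Put $\sigma=n^{-1/4}$.

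In the model $P_\lambda$, the trait is 0 with probability $\theta$ and is otherwise a fair sign. Call units with nonzero trait *core* units. Let
$$W(u,v)=d(1+\lambda uv),\qquad e(u)=(1+\sigma u)/2 .$$
A non-core unit $i$ that has core neighbors chooses one of them, $j(i)$, uniformly. Its outcome is Bernoulli with mean $(1+\sigma U_{j(i)})/2$. All other outcomes are 0.

Treatments have no effect in this model, so $\Psi=0$. The nonzero eigenvalues are $d$ and $d\lambda(1-\theta)$. Thus $P_\lambda$ satisfies Assumptions 1–4 for $\lambda\in J'=[a/\sqrt d,1/\sqrt d]$. So does the null model $P_\varnothing$, obtained by setting $\lambda=\sigma=0$.

In the third model $P_*$, take $W=d$ and $e=1/2$, and let the core traits be signs with mean $\sigma$. Replace $U_{j(i)}$ in the outcome mean by $(2t_{j(i)}-1)U_{j(i)}$. This model also satisfies the assumptions, and its spillover effect is
$$\Psi_*=\theta\{1-\exp(-d(1-\theta))\}\sigma^2/4\ge cn^{-1/2}.$$
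Its data have exactly the law $P_0$. Indeed, for a core unit, the pair $((2t_j-1)U_j,\,t_j)$ under $P_*$ has the law of $(U_j,t_j)$ under $P_0$.

We also reveal the core set and the choices $j(i)$, which can only help an estimator. Let $n_c$ be the core size and $\mathcal E=\{n_c\le(1-\theta/2)n\}$. In all these models, $\mathcal E^c$ has probability at most $\exp(-cn)$.

**A second moment for complex $\lambda$.** Put $p=d/n$. The likelihood ratio of $P_\lambda$ to $P_\varnothing$ is
$$L_\lambda=\mathbb E_u\prod_{j<k}\Big(1+\lambda u_ju_k\frac{A_{jk}-p}{1-p}\Big)\prod_j\{1+\sigma u_j(2t_j-1)\}\prod_i\{1+\sigma u_{j(i)}(2y_i-1)\}.$$
Here $u$ is a vector of fair signs on the core, $j$ and $k$ range over the core, and $i$ ranges over the units that made a choice. This formula defines $L_\lambda$ for complex $\lambda$.

Given $n_c$, the numbers of units choosing each core unit are independent Poisson variables with a common mean $d'\le d$. Let $w$ be the coordinatewise product of two independent copies of $u$, and let $s=\sum_jw_j$. For $|\lambda|\le d^{-1/2}$,
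$$\mathbb E_\varnothing[|L_\lambda|^2\mid n_c]=\mathbb E_w\Big[\prod_{j<k}\Big(1+\frac{|\lambda|^2p}{1-p}w_jw_k\Big)\prod_j(1+\sigma^2w_j)\,\exp(d'\sigma^2s)\Big].$$
All factors are positive for large $n$, so this is at most
$$\mathbb E_w\exp\Big(\frac{s^2}{2(n-d)}+\frac{(1+d)|s|}{\sqrt n}\Big).$$
On $\mathcal E$ it is bounded by a constant. This follows from $(1+d)|s|/\sqrt n\le\theta s^2/(8n)+C$ and from $\mathbb E\exp(xs^2/2)\le(1-xn_c)^{-1/2}$, valid for $0\le xn_c<1$.

Thus $g_\lambda=(L_\lambda-1)\mathbf 1_{\mathcal E}$ is a polynomial in $\lambda$ with values in $L^2(P_\varnothing)$. On the disk $|\lambda|\le d^{-1/2}$, its norm is at most a constant $C_0\ge1$.

**Imitating a causal effect.** Put $B=(C_0\sqrt R)^{2\gamma'}$. We claim that there is a finitely supported signed measure $\nu$ on $J'$ with
$$|\nu|(J')\le B,\qquad\Big\|g_0-\int g_\lambda\,\nu(d\lambda)\Big\|\le BR^{-1/2}.\tag{12}$$
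The convex hull of $\{\pm g_\lambda:\lambda\in J'\}$ is compact and finite-dimensional. If (12) fails, separation gives a real unit vector $h$ such that $\psi(\lambda)=\mathbb E_\varnothing[hg_\lambda]$ satisfies
$$\psi(0)>B\max_{J'}|\psi|+BR^{-1/2}.$$

Let $b=\max\{R^{-1/2},\max_{J'}|\psi|\}$. We have $|\psi|\le C_0$ on the circle and $|\psi|\le b$ on the slit. With $\vartheta_a$ as in (11), the maximum principle for $\log|\psi|$ gives
$$\log|\psi(\lambda)|\le\log b+\tfrac2\pi\operatorname{Re}\vartheta_a(\sqrt d\,\lambda)\,\log(C_0/b).$$
The single exceptional boundary point is harmless because $\psi$ and $\operatorname{Re}\vartheta_a$ are bounded. Hence $|\psi(0)|\le b(C_0/b)^{2\gamma'}\le bB$. This contradiction proves (12).

**Two priors.** Draw the $R$ network models independently from one of two priors.

- Prior 0 puts the measure $\nu^+/(4B)$ on the models $P_\lambda$.
- Prior 1 puts $\nu^-/(4B)$ on these models and mass $1/(4B)$ on $P_*$.

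Each prior puts its remaining mass, which is at least $1/2$, on $P_\varnothing$.

The resulting one-network densities $q_0,q_1$ with respect to $P_\varnothing$ are at least $1/2$. By (12), $\|(q_1-q_0)\mathbf 1_{\mathcal E}\|\le R^{-1/2}/4$. For $n\ge C\log(2R)$, it follows that
$$\mathbb E_\varnothing(\sqrt{q_1}-\sqrt{q_0})^2\le\frac1{32R}+2\exp(-cn)\le\frac1{16R}.$$
Squared Hellinger distance is subadditive over products. The two laws of the full data are therefore within total variation $1/4$.

Under prior 0, $\bar\Psi=0$. Under prior 1, the number of copies of $P_*$ is binomial with mean $R/(4B)\ge c\sqrt R$. For large $R$, then, $\bar\Psi\ge\Psi_*/(8B)$ with probability at least $3/4$. So under one of the priors, any estimator errs by at least $\Psi_*/(16B)$ with probability at least $1/4$. This gives $\mathcal R\ge cn^{-1/2}R^{-\gamma'}$. ∎

## Appendix E. Proof of Theorem 3

Put $p_1=e$, $p_0=1-e$ and $k=Dz$. The hidden joint propensity score of $(t,z)$, given the trait and the degree $D$, is
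$$\psi=p_t\binom Dk\Big(\frac{Mp_1}{M1}\Big)^k\Big(\frac{Mp_0}{M1}\Big)^{D-k}.$$
The matrix $M$ is diagonally similar to a symmetric matrix, so $\mu^2\le(M^2)_{uu}\le d\,(M1)(u)$. Hence $M1$, $Mp_0$, $Mp_1$ and $\psi$ are bounded below. Choose $s\in\{0,1\}$ such that the number $k_s$ of neighbors with treatment $s$ is positive.

**Tree moments.** Let $F$ be a rooted tree in which some non-root vertices are flagged. Define $\phi_F$ recursively as a product over the children of the root. A child with subtree $F'$ contributes $M(e\phi_{F'})$ if it is flagged and $M\phi_{F'}$ otherwise.

Let $Z_F(i,j)$ count the injective edge-preserving maps of $F$ into the graph that send the root to $j$, all other vertices outside $\mathcal N[i]$, and flagged vertices to treated units. Put
$$S_F=\frac1n\sum_iy_i\,\mathbf 1\{x_i=x,\ |\mathcal N_i|=D,\ t_i=t,\ z_i=z\}\sum_{j\in\mathcal N_i:\,t_j=s}Z_F(i,j).$$
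Write $\Theta=\sum_u\Theta_u$, where $\Theta_u$ is the contribution of trait $u$. As in Appendix A, $\mathbb ES_F=\ell(\phi_F)+O(1/n)$, where
$$\ell(g)=\sum_u\Theta_u\,k_s\,\psi(u)\,\frac{M(p_sg)(u)}{Mp_s(u)}.$$

Also $\operatorname{Var}S_F=O(1/n)$. To see this, note that $nS_F$ is a sum of bounded terms over connected configurations of fixed size. By the Mecke formula, intersecting pairs of configurations contribute $O(n)$ to its second moment. Disjoint pairs contribute $(n\mathbb ES_F)^2(1+O(1/n))$, since they interact only through the requirement that their focal units have no further neighbors.

**A common bridge.** We have $\Theta=\ell(g^*)$ for
$$g^*=p_s^{-1}M^{-1}\Big(\frac{Mp_s}{k_s\psi}\Big).$$
Take any two admissible models and form their disjoint union, which has at most $2Q$ traits and a block-diagonal $M$. Call a function on this union *representable* if it equals $\sum_Fc_F\phi_F$, with the tree sizes and $\sum|c_F|$ bounded in terms of $Q,D,d,K,\mu,\eta$.

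The constant 1 is representable. Each of the following operations preserves representability, with a controlled increase in the bounds:

- sums, products, $g\mapsto Mg$ and $g\mapsto M(eg)$, by the definition of $\phi_F$;
- $g\mapsto M^{-1}g$, because $\prod_\lambda(I-M/\lambda)=0$ expresses $M^{-1}$ as a polynomial in $M$ with bounded coefficients;
- $g\mapsto1/g$ for $g$ bounded away from zero, because $\prod_u(1-g/g(u))=0$.

So $e=M^{-1}(Me)$ is representable, and hence so is $g^*$. The same coefficients serve both models. Therefore
$$|\Theta-\Theta'|\le C\max_{F\in\mathcal F}|\ell(\phi_F)-\ell'(\phi'_F)|,$$
where $\mathcal F$ is a finite family of trees that does not depend on the two models.

Choose an admissible model whose moments fit $(S_F)_{F\in\mathcal F}$ to within $1/n$ of the best fit in maximum norm, and report its value of $\Theta$. Its moments are within $O(n^{-1/2})$ of the true ones in expectation, which proves the theorem. ∎

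## Appendix F. Proof of Theorem 4

The law of a unit's neighborhood does not depend on $n$, so neither does $\Psi$. Take $E=\{|\zeta|\le d\}$ and $\delta=1$. Then $\|f_n\|_E\le5^{(\log n)/10}\le n^{1/6}$, and Lemma 2 gives $\operatorname{Var}S(f_n)\to0$.

The resolvent argument of Appendix A, applied on the circle of radius $d+1$, gives $\|f_n(M_u)-f_n(M)\|\le Cn^{-5/6}$ uniformly in $u$. On $[-d,d]$ we have $0\le f_n\le1$, and $f_n\to0$ away from the origin. Since $e\perp\ker M$, the spectral theorem gives $\|f_n(M)e\|_2\to0$. By (2), the bias tends to zero. ∎

## References

[1] R. Cai, Z. Yang, W. Chen, Y. Yan, Z. Hao. Generalization bound for estimating causal effects from observational network data. arXiv:2308.04011, 2023.

[2] C. R. Shalizi, A. C. Thomas. Homophily and contagion are generically confounded in observational social network studies. *Sociological Methods & Research*, 2011.

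[3] E. McFowland III, C. R. Shalizi. Estimating causal peer influence in homophilous social networks by inferring latent locations. *JASA*, 2023.

[4] E. Auerbach. Identification and estimation of a partially linear regression model using network data. *Econometrica*, 2022.

[5] I. Johnsson, H. R. Moon. Estimation of peer effects in endogenous social networks: control function approach. *Review of Economics and Statistics*, 2021.

[6] A. Hayes, M. Fredrickson, K. Levin. Estimating network-mediated causal effects via principal components network regression. *JMLR*, 2025.

[7] V. Veitch, Y. Wang, D. Blei. Using embeddings to correct for unobserved confounding in networks. *NeurIPS*, 2019.

[8] R. Guo, J. Li, H. Liu. Learning individual causal effects from networked observational data. *WSDM*, 2020.

[9] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 2015.

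[10] L. Forastiere, E. Airoldi, F. Mealli. Identification and estimation of treatment and interference effects in observational studies on networks. *JASA*, 2021.

[11] M. Leung, P. Loupos. Graph neural networks for causal inference under network confounding. arXiv:2211.07823.

[12] V. Kandiros, C. Harshaw, F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

[13] V. Karwa, E. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

[14] V. Starck. Improving control over unobservables with network data. Preprint, 2025.

[15] W. Chen, R. Cai, J. Qiao, Y. Yan, J. M. Hernández-Lobato. Causal effect estimation under networked interference without networked unconfoundedness assumption. Preprint, 2025.

[16] N. Egami, E. Tchetgen Tchetgen. Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. *JRSS B*, 2024.

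[17] K. Jochmans. Peer effects and endogenous social interactions. *Journal of Econometrics*, 2023.

[18] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[19] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

[20] E. Allman, C. Matias, J. Rhodes. Parameter identifiability in a class of random graph mixture models. *Journal of Statistical Planning and Inference*, 2011.

[21] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[22] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

[23] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. Preprint, 2019.

[24] Y. Hu, S. Li, S. Wager. Average direct and indirect causal effects under interference. *Biometrika*, 2022.

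[25] E. Kennedy. Nonparametric causal effects based on incremental propensity score interventions. *JASA*, 2019.

[26] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[27] W. Rudin. *Real and Complex Analysis*, 3rd ed., Chapter 20. McGraw-Hill, 1987.
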